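# Blind Balancing of Importance Sampling Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balanced importance sampling combines actions drawn from $t$ different policies and discounts each policy by its expected squared density ratio $\kappa$. We ask what can be achieved when $\kappa$ is unknown and only the realized density ratios and payments are available, $m$ of them per policy.

For Gaussian policies we determine the minimax error for every $m$, under a condition that gives error of order $t^{-1/2}$ when $\kappa$ is known. With one action per policy the error is of order $(\log t)^{-1/2}$. With two to eight it is $t^{-1/2}\exp(\Theta((\log t)^{2/3}))$. In both cases we find the sharp constant. The rate $t^{-1/2}$ is recovered if and only if there are at least nine actions per policy. The estimators are explicit and allow the policies to be chosen adaptively.

**Keywords:** Importance Sampling, Minimax Estimation, Off-Policy Evaluation, Reinforcement Learning.

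## 1 Introduction

A learning agent that reuses its experience has to combine data from many past policies. Some are close to the policy being evaluated, and others are so distant that their data do harm. Wawrzyński and Pacut [1] proposed to weight the $i$-th policy by $1/\kappa_i$, where $\kappa_i$ is its expected squared density ratio. If the average of these weights is bounded away from zero, their *balanced estimator* has error of order $t^{-1/2}$, however bad the remaining policies are.

The number $\kappa_i$ is often unavailable. When an action is a whole trial, $\kappa_i$ depends on the unknown dynamics. Moreover, a database often records the likelihood of each action but not the policy that produced it. One is then left with the realized density ratios. We call an estimator *blind* if it uses only these ratios and the payments. The standard and normalized estimators are blind, as are truncation [2], Pareto smoothing [3] and the power mean correction used in [4].

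In this paper we ask whether a blind estimator can replace the balanced one, and how many actions per policy it needs to do so. We answer the question for the Gaussian family studied in [1]. One action per policy gives only logarithmic convergence, for every blind estimator. Two actions give error $t^{-1/2+o(1)}$. Nine are necessary and sufficient for $t^{-1/2}$.

Earlier methods of combining policies assume more. The balance heuristic [5] evaluates every policy at every action. The methods of [6, 7] are designed for a few policies with many samples each. The square root rule [8] uses fixed weights, justified by a model of how the variances decrease, and [4] assumes a uniform bound on the variances of the ratios. The sample size results of [9, 10] concern a single sampling distribution.

The closest statistical problem is estimation of a common mean under unknown variances. It goes back to Neyman and Scott [11], and its single-sample version is studied in [12–14]. There the noise is symmetric. Importance weights are highly skewed, and discarding the large ones creates a bias that depends on the unknown policy. To our knowledge, the minimax error of blind estimation from heterogeneous policies has not been determined before.

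Sec. 2 formulates the problem and states the result. Sec. 3 treats the case of known $\kappa_i$. Sec. 4 constructs the blind estimators, and Sec. 5 gives examples showing that they are optimal. Sec. 6 is a summary. The longer proofs are in the Appendix.

## 2 Problem formulation

Let $\varphi(\cdot\,;\theta)$ be the density of $N(\theta,I)$ on $\mathbb R^n$. Any common nonsingular covariance reduces to this case by a change of variables. Given a target parameter $\theta$ and an unknown measurable payment function $d:\mathbb R^n\to[-1,1]$, we want to estimate

$$D=\int d(a)\varphi(a;\theta)\,\mathrm da .$$

At each moment $i=1,\dots,t$, a parameter $\theta_i$ is chosen by an arbitrary rule based on the past. Then $m$ actions $a_{i1},\dots,a_{im}$ are drawn independently from $\varphi(\cdot\,;\theta_i)$. We record

$$x_{ij}=\log\frac{\varphi(a_{ij};\theta)}{\varphi(a_{ij};\theta_i)},\qquad d_{ij}=d(a_{ij}).$$

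Let $\mathcal E_i$ denote expectation given the past and $\theta_i$, and put $v_i=\|\theta-\theta_i\|^2/2$. Then $\kappa_i=\mathcal E_ie^{2x_{i1}}=e^{2v_i}$. We fix $\gamma\in(0,1)$ and assume that, with probability one,

$$\sum_{i=1}^t\frac1{\kappa_i}\ge\gamma t. \tag{1}$$

A *blind estimator* $\widehat D$ is a function of the array $(x_{ij},d_{ij})$. It may depend on $t$, $m$ and $\gamma$. Define

$$R_m(t)=\inf_{\widehat D}\ \sup\ \big(\mathcal E(\widehat D-D)^2\big)^{1/2},$$

where the infimum is over blind estimators. The supremum is over all dimensions, targets, payment functions and rules satisfying (1).

**Theorem.** *Let $\ell=\log(1/\gamma)$. As $t\to\infty$ with $m$ and $\gamma$ fixed,*

$$R_m(t)=\begin{cases}
\dfrac{\ell+o(1)}{\sqrt{\pi\log t}}, & m=1,\\[3mm]
\dfrac1{\sqrt t}\exp\left\{(3+o(1))\,\ell^{1/3}\Big(\dfrac{3-\sqrt m}{8\pi}\log t\Big)^{2/3}\right\}, & 2\le m\le 8,\\[3mm]
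\Theta\big(1/\sqrt t\big), & m\ge9 .
\end{cases}$$

*The lower bounds hold even for nonrandom $\theta_1,\dots,\theta_t$, in dimension $(\log t)^{O(1)}$.*

We write $Z$ for a standard normal variable, and $\phi,\Phi$ for its density and distribution function. If $v_i=v>0$, each $x_{ij}$ has conditional distribution $N(-v,2v)$, with density

$$\rho_v(x)=\frac1{\sqrt{4\pi v}}\exp\Big(-\frac{x^2}{4v}-\frac x2-\frac v4\Big). \tag{2}$$

The symbols $\mathcal E^*$ and $P^*$ refer to an action drawn from the target, with $\theta_i$ held fixed. Under $P^*$ the log-ratio $x$ has distribution $N(v,2v)$, with density $e^x\rho_v(x)$.

## 3 The Basic Balanced Estimator

All our estimators have the normalized form

$$\widehat D=\frac{\sum_{i=1}^t h_i\,d_{i1}}{\sum_{i=1}^t h_i}, \tag{3}$$

clipped to $[-1,1]$ and set to $0$ if the denominator vanishes. The weights $h_i$ may be negative.

**Lemma 1.** *Let $h_i$ be determined by the events up to moment $i$. Suppose that, for constants $S>0$, $\beta$ and $\sigma$, almost surely*

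$$\sum_i\mathcal E_ih_i\ge St,\qquad |\mathcal E_ih_i(d_{i1}-D)|\le\beta,\qquad \mathcal E_ih_i^2\le\sigma^2 .$$

*Then the root mean-squared error of (3) is at most $(2\beta+8\sigma/\sqrt t)/S$.*

**Proof:** Let $U=\sum h_i(d_{i1}-D)$ and $V=\sum(h_i-\mathcal E_ih_i)$. Orthogonality of martingale differences gives $\|U\|_2\le t\beta+2\sigma\sqrt t$ and $\|V\|_2\le\sigma\sqrt t$. If $|V|\le St/2$, the error is at most $2|U|/(St)$. Otherwise it is at most $2\le4|V|/(St)$. ∎

The normalized balanced estimator of [1] has $h_i=e^{x_{i1}}/\kappa_i$. Here $S=\gamma$, $\beta=0$ and $\sigma=1$, so its error is at most $8/(\gamma\sqrt t)$. This is our benchmark.

## 4 Blind Balanced Estimators

For $m\ge2$ we use the payment of the first action, and compute its balance from the other $k=m-1$ ratios. Given an even function $g$ with $|g|\le1$, let

$$q_i=\frac{g(x_{i2})}{\cosh\big(\tfrac12(x_{i2}+\dots+x_{im})\big)},\qquad G(v)=\mathcal E\,g(\sqrt{2v}\,Z). \tag{4}$$

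**Proposition 1.** *We have $\mathcal E_iq_i=e^{-kv_i/4}G(v_i)$ and $\mathcal E_iq_i^2\le e^{-kv_i/4}$.*

**Proof:** The case $v_i=0$ is immediate. Otherwise let $\Sigma=x_{i2}+\dots+x_{im}$. By (2), the joint density of these $k$ variables is $e^{-kv_i/4}e^{-\Sigma/2}$ times the density of $N(0,2v_iI)$. Both the latter density and $q_i$ are invariant under a change of all signs. We may therefore replace $e^{-\Sigma/2}$ by $\cosh(\Sigma/2)$ in both expectations. ∎

This symmetry of log-likelihood ratios is familiar in coding theory [15].

### Nine actions

Take $m=9$ and $g\equiv1$, ignoring any further actions. Proposition 1 gives

$$\mathcal E_iq_i=1/\kappa_i,\qquad \mathcal E_iq_i^2\le1/\kappa_i .$$

So $q_i$ is an unbiased estimate of the balance used in [1]. It is conditionally independent of $a_{i1}$, and Lemma 1 applies to $h_i=q_ie^{x_{i1}}$ with $S=\gamma$, $\beta=0$ and $\sigma=1$. Hence

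$$R_m(t)\le\frac8{\gamma\sqrt t}\qquad\text{for all } m\ge9 \text{ and } t\ge1 .$$

This estimator has no tuning parameter.

### Two to eight actions

Two actions already yield an unbiased estimate of $1/\kappa_i$, by taking $g(y)=\cos(\sqrt7\,y/2)$. However, its second moment decays too slowly to offset the variance of $e^{x_{i1}}$. We therefore truncate the ratio, which biases the contributions of distant policies. We then choose an oscillating $g$ that makes the *mean* weight of those policies negligible.

Define

$$\alpha=\frac{3-\sqrt m}4,\qquad K=\frac{\ell(\log t)^2}{\pi^2},\qquad L=\Big(\frac{2K}\alpha\Big)^{1/3},$$

$$\Lambda=\min_{s>0}\Big(\alpha s+\frac K{s^2}\Big)=\alpha L+\frac K{L^2}=\frac32\alpha L=3\ell^{1/3}\Big(\frac{3-\sqrt m}{8\pi}\log t\Big)^{2/3}. \tag{5}$$

With $\nu=(\log t+L)/\pi$, take

$$g(y)=\frac{\cos\big(2\nu\operatorname{arsinh}(y/(\sqrt2L))\big)}{\sqrt{1+y^2/(2L^2)}},\qquad h_i=q_i\,e^{x_{i1}}\mathbf 1\{x_{i1}\le L\}. \tag{6}$$

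Unlike the balance functions in [1], these $q_i$ take both signs.

**Proposition 2.** *For $2\le m\le8$, estimator (3) with weights (6) has root mean-squared error at most $t^{-1/2}e^{(1+o(1))\Lambda}$, uniformly under (1).*

**Proof:** See the Appendix.

### One action

With one action there is no independent ratio from which to compute a balance. Instead we truncate gradually, in a range where the data have relatively little weight. Let

$$Y=\big(2\log t-2\sqrt{\log t}\big)^{1/2},\quad W=Y^{1/2},\quad M=Y^{1/4},\quad y_i=\sqrt{2\max(x_{i1},0)},$$

with $t$ large enough that $W>4M$. Put

$$N_s=\frac1t\sum_ie^{x_{i1}}\mathbf 1\{y_i\le sW\},\qquad s=1,\dots,\lfloor W\rfloor .$$

Let $\psi_s$ equal $1$ up to $sW+2M$, equal $0$ from $(s+1)W-2M$ on, and be linear in between. Choose $s<\lfloor W\rfloor$ that minimizes $N_{s+1}/N_s$, counting a ratio with zero denominator as infinite. Set

$$h_i=e^{x_{i1}}\psi_s(y_i). \tag{7}$$

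**Proposition 3.** *Estimator (3) with weights (7) has root mean-squared error at most $(\ell+o(1))/\sqrt{\pi\log t}$, uniformly under (1).*

**Proof:** See the Appendix.

The proofs of all the upper bounds use only the distribution (2) of the log-ratios. They therefore apply on any action space where the ratios are log-normal with mean one.

## 5 Examples That Attain the Bounds

The bound $R_m(t)\ge c/\sqrt{mt}$ follows by taking all $\theta_i=\theta$, which reduces the problem to estimating the bias of a coin. For $m\le8$ we apply Le Cam's two-point method [16] in the following form.

Let $\theta=0$. An *example* consists of three things, all of which may depend on $t$:

- finitely many parameters $-\sqrt{2v_j}\,e_j$, where $v_j>0$ and the $e_j$ are unit vectors;
- probabilities $p_j$ with $\liminf_{t\to\infty}\sum_jp_je^{-2v_j}>\gamma$;
- a function $f:\mathbb R^n\to[-1,1]$ with $\mathcal E^*f=\epsilon>0$.

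The log-ratio for the $j$-th parameter is $v_j+\sqrt{2v_j}\,e_j^Ta$. Let $F_j(x)$ be the conditional mean of $f$ under $P^*$, given that this log-ratio equals $x$. Define two densities on $\mathbb R^m\times\{-1,1\}^m$ by

$$P_\pm=\sum_jp_j\prod_{l=1}^m\rho_{v_j}(x_l)\,\frac{1\pm d_lF_j(x_l)}2 . \tag{8}$$

**Lemma 2.** *If the squared Hellinger distance between $P_+$ and $P_-$ is $o(1/t)$, then $R_m(t)\ge(1-o(1))\epsilon$.*

**Proof:** Add a coordinate $a'$ in which all parameters vanish. Consider the two payment functions $\pm\operatorname{sign}(1+f(a)-2\Phi(a'))$. Their conditional means given $a$ are $\pm f(a)$, so $D=\pm\epsilon$.

Draw $\theta_1,\dots,\theta_t$ in advance, independently with probabilities $p_j$. The conditional law of an action given its density ratio is the same under the sampling policy as under the target. So the $t$ batches are independent with density (8), and the two laws of the whole data have total variation distance $o(1)$.

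By Hoeffding's inequality, (1) holds with probability $1-o(1)$. After conditioning on (1), the distance is still $o(1)$, and each law is a mixture over admissible nonrandom sequences. The claim follows from $(\widehat D-\epsilon)^2+(\widehat D+\epsilon)^2\ge2\epsilon^2$. ∎

**Proposition 4.** *For $2\le m\le8$, $R_m(t)\ge t^{-1/2}e^{(1-o(1))\Lambda}$.*

**Proposition 5.** *$R_1(t)\ge(\ell-o(1))/\sqrt{\pi\log t}$.*

**Proofs:** See the Appendix.

In both examples, the evidence about the sign of $D$ supplied by nearby policies is cancelled by distant policies that happen to produce similar ratios. The uncancelled evidence sits at large ratios, which are rarely observed. Together with Sec. 4, these propositions prove the Theorem.

## 6 Summary

We determined the cost of not knowing the balance function for Gaussian policies. With one action per policy, every blind estimator converges only logarithmically in the worst case. A second action almost removes this loss, and nine actions remove it up to a constant factor.

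The lower bounds concern estimators that see only ratios and payments, and they let the dimension grow as a power of $\log t$. We have not determined the rates in a fixed dimension, or when $\gamma$ tends to zero with $t$.

## Appendix

### Proof of Proposition 2

We bound the three quantities in Lemma 1. Note that $L$ is of order $(\log t)^{2/3}$.

**Step 1. The function $G$.** For $v>0$ put $\chi=L^2/(4v)$. The substitution $y=\sqrt2L\sinh(\tau/2)$ gives

$$G(v)=\sqrt{\frac\chi{2\pi}}\int_{\mathbb R}e^{-\chi(\cosh\tau-1)+\mathrm i\nu\tau}\,\mathrm d\tau ,$$

the classical integral for a Macdonald function of imaginary order. Shifting the contour by $\mathrm i\omega$, with $0\le\omega<\pi/2$, we obtain

$$G(v)=e^{\chi(1-\cos\omega)-\nu\omega}\sqrt{\frac\chi{2\pi}}\int_{\mathbb R}e^{-\chi\cos\omega\,(\cosh\tau-1)+\mathrm i(\nu\tau-\chi\sin\omega\sinh\tau)}\,\mathrm d\tau . \tag{9}$$

Since $\cosh\tau-1\ge\tau^2/2$,

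$$|G(v)|\le(\cos\omega)^{-1/2}\,e^{\chi(1-\cos\omega)-\nu\omega}. \tag{10}$$

**Step 2. The bias.** Since $\mathcal E^*(d-D)=0$, Proposition 1 gives

$$|\mathcal E_ih_i(d_{i1}-D)|\le2|G(v_i)|\,P^*(x>L).$$

This vanishes for $v_i=0$. For $v>0$ we have $P^*(x>L)\le e^{-\chi+L/2}$. For $v\le L$ this follows from the normal tail bound $e^{-(L-v)^2/(4v)}$, and for $v>L$ the right side exceeds one.

Taking $\omega=\pi/2-1/\nu$ in (10) gives $|G(v)|\le C\sqrt\nu\,e^{\chi-\pi\nu/2}$ with an absolute constant $C$. Since $\pi\nu=\log t+L$, we may take $\beta=2C\sqrt{\nu/t}$.

**Step 3. The second moment.** Let $p=(\sqrt m-1)/2\in(0,1)$. Then $1-p=2\alpha$ and $p(p+1)=k/4$. Therefore

$$\mathcal E_ih_i^2\le e^{-kv_i/4}\,\mathcal E^*\big(e^x\mathbf 1\{x\le L\}\big)\le e^{-kv_i/4}e^{(1-p)L}\,\mathcal E^*e^{px}=e^{2\alpha L},$$

and we may take $\sigma=e^{\alpha L}$.

**Step 4. The denominator.** Fix $v_0>\ell/2$ and let $\xi=2\nu^2/L^2$, which is of order $L$. Uniformly in $0<v\le2v_0$ we have $\nu/\chi\to0$. Choose $\sin\omega=\nu/\chi$ in (9) and substitute $\tau=z/\sqrt\chi$. For each $z$, the phase $\nu(\tau-\sinh\tau)$ tends to zero. Dominated convergence gives

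$$G(v)=(1+o(1))\,e^{-(1+o(1))\xi v}\quad\text{uniformly for }0\le v\le2v_0,$$

where $G(0)=1$ directly. For $v>2v_0$, apply (10) with the $\omega$ chosen for $2v_0$. This gives $|G(v)|\le2e^{-(2+o(1))\xi v_0}$.

By (1), at least $(\gamma-e^{-2v_0})t$ indices have $v_i\le v_0$. Also $\mathcal E_ih_i=e^{-kv_i/4}G(v_i)P^*(x\le L)$. The terms with $v_i\le2v_0$ are positive for large $t$, and the others are negligible by the last bound. So we may take $S=e^{-(1+o(1))\xi v_0}$.

Lemma 1 now bounds the error by $t^{-1/2}\exp(\alpha L+\xi v_0+o(L))$. The estimator does not depend on $v_0$, and $\xi\ell/2\sim K/L^2$. Letting $v_0\downarrow\ell/2$ and using (5) completes the proof. ∎

### Proof of Proposition 3

**Step 1. Fluctuations.** Let $U_s=t^{-1}\sum_ie^{x_{i1}}\psi_s(y_i)(d_{i1}-D)$. Define $\bar N_s$ and $\bar U_s$ by replacing each summand of $N_s$ and $U_s$ by its $\mathcal E_i$-expectation.

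Every contributing ratio is at most $e^{Y^2/2}$, and $\mathcal E_ie^{x_{i1}}=1$. So $N_s-\bar N_s$ and $U_s-\bar U_s$ have second moments at most $4e^{Y^2/2}/t=4e^{-\sqrt{\log t}}$. With probability $1-o(Y^{-2})$, all these differences are at most $Y^{-2}$ in absolute value. The complementary event contributes $o(Y^{-2})$ to the mean-squared error, and we exclude it from now on.

**Step 2. The selected window.** Put $r=\sqrt{2v_i}$. Under $P^*$,

$$y=\sqrt{\max(r^2+2rZ,0)} .$$

Hence $|y-r|\le2|Z|$. Also $y-r\to Z$ as $r\to\infty$, pointwise and therefore in $L^1$.

Considering $r\le W/2$ and $r>W/2$ separately gives $P^*(y\le W)\ge e^{-r^2}-o(1)$, uniformly in $r$. By (1), $N_1\ge\gamma-o(1)$, while every $N_s\le1+o(1)$. The product of the $\lfloor W\rfloor-1$ ratios $N_{s+1}/N_s$ is thus at most $e^{\ell+o(1)}$. For the selected $s$,

$$\frac{\bar N_{s+1}-\bar N_s}{N_s}\le\frac{\ell+o(1)}W . \tag{11}$$

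**Step 3. The bias.** We claim that, uniformly in $r$ and $s$,

$$\mathcal E^*|\psi_s(y)-\mathcal E^*\psi_s(y)|\le\frac{\sqrt{2/\pi}+o(1)}W\,P^*\big(sW<y\le(s+1)W\big)+o(1/Y). \tag{12}$$

If $r\notin[sW+M,(s+1)W-M]$, then $\psi_s(y)=\psi_s(r)$ unless $2|Z|>M$. That event has probability $o(1/Y)$.

Otherwise the probability in (12) is $1-o(1)$, and replacing $y$ by $r+Z$ changes the left side by $o(1/W)$. Put

$$\Psi=-(W-4M)\big(\psi_s(r+Z)-\mathcal E\psi_s(r+Z)\big).$$

Both $\Psi$ and $Z-\Psi$ are nondecreasing functions of $Z$ with mean zero. Chebyshev's covariance inequality gives $\mathcal E\big((Z-\Psi)\operatorname{sign}\Psi\big)\ge0$. Hence $\mathcal E|\Psi|\le\mathcal E|Z|=\sqrt{2/\pi}$, which proves (12).

Finally, $\mathcal E^*\psi_s(y)(d-D)=\mathcal E^*\big((\psi_s(y)-\mathcal E^*\psi_s(y))\,d\big)$, and $|d|\le1$. Averaging (12) over $i$ bounds $|\bar U_s|$. Since $t^{-1}\sum h_i\ge N_s$, inequality (11) gives

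$$|\widehat D-D|\le\frac{|U_s|}{N_s}\le\frac{\sqrt{2/\pi}\,\ell+o(1)}{Y}=\frac{\ell+o(1)}{\sqrt{\pi\log t}} .\qquad∎$$

### Proof of Proposition 4

We first need an approximation by exponentials with controlled coefficients. The contour integral below is standard in Müntz approximation [17], and the placement of the nodes follows a standard method of potential theory [18]. For an earlier use of complex analysis in minimax estimation, see [19].

**Lemma 3.** *Let $T$ be large and $b=2T/\pi$. There is a set $\mathcal Z\subset[1,b]$ of at most $T^2$ points such that, for every $z_*\ge T$, there are real coefficients with $|c_z|\le5e^{T-z}$ and*

$$\sup_{y\ge0}\Big|e^{-z_*y}-\sum_{z\in\mathcal Z}c_ze^{-zy}\Big|\le\exp\Big(-\frac{b^2/2-4b}{z_*}\Big).$$

**Proof:** Let $\mu(\mathrm du)=\sqrt{b^2-u^2}\,\mathrm du/(\pi u)$ on $(0,b)$. For $0<z<b$,

$$\int\log\Big|\frac{z+u}{z-u}\Big|\,\mu(\mathrm du)=T-z. \tag{13}$$

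Indeed, the derivative of the left side is $\frac1{\pi z}\,\mathrm{p.v.}\!\int_{-b}^b\frac{\sqrt{b^2-u^2}}{u-z}\,\mathrm du=-1$. Its limit at $0$ is $\frac b\pi\int_0^\infty\log\big|\frac{1+u}{1-u}\big|\frac{\mathrm du}u=\pi b/2=T$.

Define $z_1>z_2>\cdots$ by $\mu([z_j,b))=j$, and let $\mathcal Z$ consist of those $z_j\ge1$. There are at most $(b/\pi)\log b$ of them.

The integrand of (13) is nonnegative and increases as $u$ approaches $z$ from either side. Fix $z=z_j$. For each $l\ne j$, the value of the integrand at $z_l$ is at most its integral over the adjacent interval of unit $\mu$-mass in the direction of $z_j$. These intervals are disjoint, so

$$\prod_{l\ne j}\Big|\frac{z_j+z_l}{z_j-z_l}\Big|\le e^{T-z_j}.$$

We also have $\sum_{z\in\mathcal Z}z\ge\int_1^{z_1}u\,\mu(\mathrm du)\ge b^2/4-2b$.

Let $B(w)=\prod_{z\in\mathcal Z}(w-z)/(w+z)$, and sum the residues of

$$\frac{2z_*B(z_*)\,e^{-wy}}{(w^2-z_*^2)B(w)}$$

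in the right half-plane. The residue at $z_*$ is $e^{-z_*y}$. Write the residue at $z\in\mathcal Z$ as $-c_ze^{-zy}$. Since $z/z_*\le2/\pi$,

$$|c_z|\le\frac{4z_*z}{z_*^2-z^2}\,e^{T-z}\le5e^{T-z}.$$

The function is $O(|w|^{-2})$ at infinity in the half-plane, and $|B|=1$ on the imaginary axis. Integration along that axis bounds the absolute value of the sum of residues by $B(z_*)\le\exp(-2\sum_{z\in\mathcal Z}z/z_*)$. ∎

We now construct the example. Fix $0<v_0<\ell/2$ and $0<\delta<1/4$, and put

$$T=(\tfrac12-2\delta)\log t,\qquad \eta=\delta\log t,\qquad X=\lceil2L\rceil,\qquad \bar v=\frac{X^2}{4\eta}=o(L).$$

With $b$ and $\mathcal Z$ from Lemma 3, put

$$K'=4v_0(b^2/2-4b),\qquad \Lambda'=\min_{s>0}\Big(\alpha s+\frac{K'}{s^2}\Big),\qquad \epsilon=t^{-1/2}e^{(1-\delta)\Lambda'} .$$

Then $K'/K\to(2v_0/\ell)(1-4\delta)^2$, and $\Lambda'=(K'/K)^{1/3}\Lambda\le\alpha X$. It suffices to verify the hypothesis of Lemma 2 for this $\epsilon$, and then let $v_0\uparrow\ell/2$ and $\delta\downarrow0$.

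**Step 1. The policies.** Let $\mathcal V$ consist of

- the number $v_0$;
- those numbers $s^2/(4(z+\eta))$, for $s=1,\dots,X$ and $z\in\mathcal Z$, that exceed $v_0$;
- the numbers $w_s=\bar v+s/\sqrt m$, for $s=1,\dots,X$.

This set has $(\log t)^{O(1)}$ elements. All lie in $[v_0,w_X]$, and $w_X=O(L)$. Give $v_0$ a constant probability $p_{v_0}<1$ with $p_{v_0}e^{-2v_0}>\gamma$, and divide the rest equally. Every $p_u$ is then at least $e^{-o(L)}$.

For $\mathbf y\in\mathbb R^k$ with coordinate sum $\Sigma$, write

$$\Pi_v(\mathbf y)=\prod_{l=1}^k\rho_v(y_l)=C_v\,e^{-\Sigma/2}e^{-\|\mathbf y\|^2/(4v)} .$$

By (2), $|\log C_v|=o(L)$ uniformly for $v\in[v_0,\bar v]$.

**Step 2. Imitating near policies by distant ones.** We construct numbers $A_s(u)$, for $s=0,\dots,X$ and $u\in\mathcal V$, with $A_0(u)=p_u$, $A_X(u)=0$, and

$$|A_s(u)|\le e^{o(L)}\,t^{1/2-\delta}\,e^{-s^2/(4u)}, \tag{14}$$

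$$\Big|\sum_u\big(A_s(u)-p_u\big)\Pi_u\Big|\le e^{o(L)-K'/s^2}\,\Pi_{\bar v}\qquad(1\le s<X). \tag{15}$$

Fix $1\le s<X$. For each $v\in\mathcal V$ we approximate $\Pi_v$ by a combination of the $\Pi_u$. Let $z_*=s^2/(4v)-\eta$.

If $z_*<T$, we keep $\Pi_v$ itself. Its coefficient $1$ obeys the bound in (14), because $e^{T+\eta}=t^{1/2-\delta}$.

If $z_*\ge T$, we apply Lemma 3 at $y=\|\mathbf y\|^2/s^2$ and multiply by $C_ve^{-\Sigma/2-\eta y}$. The node $z$ contributes $(c_zC_v/C_u)\Pi_u$, where $u=s^2/(4(z+\eta))$ lies in $(v,\bar v]$ and hence in $\mathcal V$. This coefficient obeys the bound in (14). The error obeys the bound in (15), because $z_*\le s^2/(4v_0)$ and $\eta/s^2\ge1/(4\bar v)$.

Averaging these combinations over $v$ with weights $p_v$ defines $A_s$.

**Step 3. The conditional means.** For $x\in(s-1,s]$, $s=1,\dots,X$, put

$$H_u(x)=\frac{\epsilon\,e^{-x}}{p_u\rho_u(x)}\big(A_{s-1}(u)-A_s(u)\big),$$

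and let $H_u=0$ elsewhere. The sum over $s$ telescopes, so $\int H_u(x)e^x\rho_u(x)\,\mathrm dx=\epsilon$.

On $(s-1,s]$ we have $1/\rho_u(x)\le e^{O(L)+s^2/(4u)}$, and $(s^2-(s-1)^2)/(4u)=O(L)$. Thus (14) gives, for large $t$,

$$|H_u|\le e^{O(L)}t^{-\delta}\le t^{-\delta/2}. \tag{16}$$

**Step 4. The first-order term.** Define

$$\bar\rho(x,\mathbf y)=\sum_up_u\rho_u(x)\Pi_u(\mathbf y),\qquad I(x,\mathbf y)=\sum_up_u\rho_u(x)H_u(x)\Pi_u(\mathbf y).$$

On the strip $x\in(s-1,s]$, inequality (15) gives

$$|I|\le\epsilon e^{-x}\cdot\begin{cases}e^{o(L)-K'/s^2}\,\Pi_{\bar v},&s<X,\\ e^{o(L)}\,\Pi_{\bar v}+\sum_up_u\Pi_u,&s=X.\end{cases}$$

On the same strip, $\bar\rho\ge e^{-o(L)}\rho_w(x)\Pi_w(\mathbf y)$ with $w=w_s$. Every index of a $\Pi$ in the bound for $|I|$ lies in $[v_0,w]$. For such an index $u$,

$$\int\frac{\rho_u^2}{\rho_w}=\frac w{\sqrt{u(2w-u)}}\exp\frac{(w-u)^2}{2(2w-u)}\le\sqrt{\frac wu}\;e^{w/4}.$$

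Consequently

$$\int_{s-1}^s\frac{e^{-2x}}{\rho_w(x)}\,\mathrm dx\int\frac{\Pi_u^2}{\Pi_w}\le\exp\Big(-\frac{3s}2+\frac{s^2}{4w}+\frac{mw}4+o(L)\Big)\le e^{-2\alpha s+o(L)} .$$

Summing over the strips, and using convexity of the square on the last one, we obtain

$$\int\frac{I^2}{\bar\rho}\le\epsilon^2e^{o(L)}\Big(\sum_{s<X}e^{-2\alpha s-2K'/s^2}+e^{-2\alpha X}\Big)\le\epsilon^2e^{-2\Lambda'+o(L)}=o(1/t). \tag{17}$$

**Step 5. The payment function and the higher-order terms.** There is a random variable $\lambda$, taking at most four values and not depending on $t$, with

$$\mathcal E\lambda=1,\qquad \mathcal E\lambda^3=\mathcal E\lambda^5=\mathcal E\lambda^7=0 .$$

To obtain it, solve the Vandermonde system $\sum_{j=1}^4\beta_jj^r=\mathbf 1\{r=1\}$ for $r=1,3,5,7$. With $C=\sum|\beta_j|$, let $\lambda=Cj\operatorname{sign}\beta_j$ with probability $|\beta_j|/C$.

Give each pair $(u,\lambda)$ its own coordinate $a_{u\lambda}$, with unit vector $e_{u\lambda}$. Use the parameter $-\sqrt{2u}\,e_{u\lambda}$ with probability $p_uP(\lambda)$, and set

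$$f(a)=\epsilon+\sum_{u,\lambda}\lambda\Big(H_u\big(u+\sqrt{2u}\,a_{u\lambda}\big)-\epsilon\Big).$$

By (16), $|f|\le1$ for large $t$. The summands are independent and centered under $P^*$. So $\mathcal E^*f=\epsilon$ and $F_{u\lambda}=\lambda H_u+(1-\lambda)\epsilon$.

Expanding (8), the difference $P_+-P_-$ is a sum over the subsets $J\subseteq\{1,\dots,m\}$ of odd size, with terms

$$2^{1-m}\prod_{l\in J}d_l\;\sum_up_u\prod_{l=1}^m\rho_u(x_l)\;\mathcal E_\lambda\prod_{l\in J}\big(\lambda H_u(x_l)+(1-\lambda)\epsilon\big).$$

For $|J|=1$, the sum over $u$ is $I$, up to a permutation of the variables. For $|J|\in\{3,5,7\}$, the product containing no factor $(1-\lambda)\epsilon$ has expectation zero. By (16), the remaining products are $O(\epsilon t^{-\delta})=o(t^{-1/2})$. These terms are therefore bounded by $o(t^{-1/2})\bar\rho$.

Both $P_\pm$ are at least a constant times $\bar\rho$. Together with (17), this gives $\int(P_+-P_-)^2/(P_++P_-)=o(1/t)$. This integral bounds the squared Hellinger distance. ∎

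### Proof of Proposition 5

Fix $0<\delta<\min(\ell,1/2)$. Put $c=1-\delta$ and $\tau=\sqrt{1-c^2}$.

**Step 1. Auxiliary densities.** We have $\int\Phi(-|z|)\,\mathrm dz=\sqrt{2/\pi}$. For a large constant $z_0$, normalizing $\max(\Phi(-|z|)-\Phi(-z_0),0)$ therefore gives a compactly supported Lipschitz probability density $\mu$ with $|\mu'|\le(1+\delta)\sqrt{\pi/2}\,\phi$ almost everywhere. Choose $\Delta>0$ so small that $\Delta^2<\delta$ and

$$A\,|\mu(z)-\mu(z+\Delta/c)|\le(1-\delta)\phi(z)\quad\text{for all }z,\qquad\text{where }A=\frac{c^2\sqrt{2/\pi}}{(1+2\delta)\Delta}. \tag{18}$$

Let $\zeta=cB+\tau Z$, with $B\sim\mu$ independent of $Z$, and let $\eta$ be its density. For $2\le j\le\infty$, let $\eta_j$ be the density of

$$(1-1/j)\,\zeta-\Delta\big(1-1/(2j)\big).$$

Each of these densities is a mixture of normal densities with bounded means and variance below one. Each is therefore bounded by a multiple of $\phi$.

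**Step 2. The policies.** Let $J_0>2/\delta$ be an integer constant, chosen in Step 4. Put

$$J=\Big\lceil\frac{(1+\delta)\sqrt{2\log t}}{c\Delta}\Big\rceil,\qquad r_j=j\Delta,\qquad v_j=r_j^2/2\quad(1\le j\le J).$$

Define $p_j=P_j-P_{j-1}$, where

$$P_0=0,\qquad P_1=e^{\delta-\ell},\qquad P_j=P_{j-1}(1+\epsilon/A_j)\quad(j\ge2).$$

Here $A_j=\sqrt\epsilon$ for $2\le j\le J_0$, and $A_j=A$ for $j>J_0$. The number $\epsilon$ is determined by $P_J=1$. Then $p_1e^{-2v_1}=e^{\delta-\Delta^2}\gamma>\gamma$, and

$$\epsilon\sim\frac{(\ell-\delta)A}J\sim\frac{(\ell-\delta)\,c^3}{(1+\delta)(1+2\delta)\sqrt{\pi\log t}} . \tag{19}$$

The action has coordinates $a_0,\dots,a_J$. We choose the directions so that $Z_j=e_j^Ta$ equals $a_j$ for $j\le J_0$, and $ca_0+\tau a_j$ for $j>J_0$.

**Step 3. Cancellation.** Suppose that $|f|\le1$ and

$$\phi(z)\,\mathcal E^*(f\mid Z_j=z)=\epsilon\eta(z)+A_j\big(\eta(z)-\eta_j(z)\big)\qquad(1\le j\le J), \tag{20}$$

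with the last term omitted for $j=1$. Then $\mathcal E^*f=\epsilon$. Multiplied by $p_j$, the right side of (20) equals $\epsilon(P_j\eta-P_{j-1}\eta_j)$.

Let $\lambda_j$ be the density of $r_j^2/2+r_j\zeta$. The map $z\mapsto r_j^2/2+r_jz$ carries $\eta$ to $\lambda_j$ and $\eta_j$ to $\lambda_{j-1}$. Hence

$$\sum_jp_je^x\rho_{v_j}(x)F_j(x)=\epsilon\sum_j\big(P_j\lambda_j(x)-P_{j-1}\lambda_{j-1}(x)\big)=\epsilon\lambda_J(x).$$

It follows that

$$\|P_+-P_-\|_1=2\epsilon\,\mathcal Ee^{-r_J^2/2-r_J\zeta}\le2e^{-c^2r_J^2/2+z_0r_J}=o(1/t).$$

The $L^1$ distance bounds the squared Hellinger distance. Lemma 2 and (19) then prove the proposition on letting $\delta\downarrow0$. It remains to construct $f$.

**Step 4. The payment function.** Put

$$g_0=\frac{\epsilon\mu(a_0)+A\big(\mu(a_0)-\mu(a_0+\Delta/c)\big)}{\phi(a_0)} .$$

This function has mean $\epsilon$, and $|g_0|\le1-\delta+O(\epsilon)$ by (18). For $j>J_0$, it satisfies (20) with $\eta_\infty$ in place of $\eta_j$.

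For $1\le j\le J_0$, let $g_j$ be the right side of (20) at $z=a_j$, divided by $\phi(a_j)$, minus $\epsilon$. These functions have mean zero and are uniformly $O(\sqrt\epsilon)$.

For $J_0<j\le\infty$, let $\omega_j$ be the density of

$$\frac{(1-1/j)\,cB-\Delta(1-1/(2j))}\tau+\sqrt{(1-1/j)^2-c^2}\;Z .$$

If $a_0\sim N(0,\tau^2)$ and $a_j\sim\omega_j$ are independent, then $ca_0+\tau a_j$ has density $\eta_j$. Therefore

$$g_j=A\,\frac{\phi(a_0/\tau)}{\tau\phi(a_0)}\cdot\frac{\omega_\infty(a_j)-\omega_j(a_j)}{\phi(a_j)}$$

satisfies

$$\mathcal E^*(g_j\mid a_0)=0,\qquad \phi(z)\,\mathcal E^*(g_j\mid Z_j=z)=A\big(\eta_\infty(z)-\eta_j(z)\big).$$

The ratio of a normal density to $\phi$ is Lipschitz in the supremum norm as its mean and variance range over a compact rectangle in $\mathbb R\times(0,1)$. Hence $|g_j|\le C/j$, with $C$ independent of $J_0$ and $t$.

These bounds are square-summable but not summable, so we combine the corrections in a Riesz product [20]:

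$$f=g_0+\sum_{j=1}^{J_0}g_j+\frac\delta4\operatorname{Im}\prod_{j=J_0+1}^J\Big(1+\frac{4\mathrm i\,g_j}\delta\Big).$$

The product has modulus at most $\exp(8C^2/(\delta^2J_0))$, and we choose $J_0$ to make this at most $2$. Then $|f|\le1-\delta/2+O(\sqrt\epsilon)\le1$ for large $t$.

Given $a_0$, the factors of the product are independent with mean one. So the last term of $f$ has mean zero, and its conditional mean given $(a_0,a_j)$ is $g_j$ for every $j>J_0$. Both this term and $g_0$ are independent of $a_1,\dots,a_{J_0}$. Thus (20) holds for every $j$. ∎
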